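\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\td}{\tilde}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\WADD}{\mathrm{WADD}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Proof of Minimax Optimality in Non-Parametric Quickest Mean Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax robust quickest change detection is considered for independent observations whose distributions may vary with time. Liang and Veeravalli showed that, under weak stochastic boundedness and a variance condition, the CuSum test for the least favorable pair is asymptotically optimal, and applied this to a change in the mean. A short, self-contained proof of their theorem is given, under a weaker tail condition. It includes the lower bound over all tests, which the original proof quotes from the literature. That bound follows from a non-asymptotic inequality: a test with worst-case delay $d$ has mean time to false alarm at most $d\,e^{Id+1}$, where $I$ is the KL-divergence. The only tools are Jensen's inequality and Wald's identity for bounded stopping times. It is also shown that the mean-change theorem, whose printed statement omits the variance condition, holds without it exactly when the observation space is bounded above. The two performance theorems for the Mean-Change Test are recovered from the same lemmas.
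\end{abstract}

\section{Introduction}

In quickest change detection (QCD), observations arrive one at a time, and an alarm should be raised soon after their distribution changes but rarely before. Suppose the pre- and post-change distributions are known and have KL-divergence $I$, and the mean time to false alarm must be at least $1/\alpha$. Then the smallest worst-case delay is $(1+o(1))|\ln\alpha|/I$ as $\alpha\to0$, and Page's CuSum test \cite{page} attains it \cite{lorden}. Molloy and Ford \cite{molloy} obtained the same formula for unknown distributions in weakly stochastically bounded uncertainty sets.

Liang and Veeravalli \cite[Thm.~II.3]{lv} extended this result to distributions that move within the uncertainty sets over time. They deduced that an exponentially tilted CuSum test is asymptotically minimax for detecting a rise in the mean \cite[Thm.~III.1]{lv}. These two statements, the general theorem and its specialization, form the main result of \cite{lv}. In this paper we prove them from first principles.

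A proof needs a delay bound and a false alarm bound for the CuSum test, and a converse that applies to every test. In \cite{lv}, the first comes from a weak law of large numbers on blocks, the second from a decomposition into excursions, and the third is cited.

The converse has been proved in several ways. Lorden \cite{lorden} reduced it to a bound for sequential hypothesis tests. Moustakides \cite{moustakides} and Ritov \cite{ritov} proved the stronger fact that CuSum is exactly optimal. Lai \cite{lai} located a time window in which a false alarm is unlikely, split according to the size of the likelihood ratio, and used a maximal law of large numbers; Ram and Ramdas \cite{ram} give a recent full account for composite classes. A compact window argument for Lorden's criterion, with two auxiliary parameters that are sent to zero, appears in \cite{bhatt}. Non-asymptotic information bounds are available in the Bayesian setting \cite[Lemma~VI.1]{lo} and under a fixed-horizon false alarm constraint \cite[Prop.~4.7]{ramdas}. The latter constraint is not implied by a bound on the mean time to false alarm.

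Our converse combines two old ideas. One is Wald's use of Jensen's inequality to bound an expected sample size \cite{wald}. The other is to sum over change-points, weighted by the probability that no alarm has yet occurred \cite{moustakides,pt}. We join them by a geometric discount on the delay, which makes the sum bounded on every sample path. We have not found this step in earlier work. For the other two bounds we use classical devices: truncation of increments as in renewal theory (see, e.g., \cite{chow}), and the Shiryaev--Roberts supermartingale \cite{pollak,shin}.

The paper contains the following results.
\begin{enumerate}
\item We prove a non-asymptotic converse that needs no window, no splitting of events, and no law of large numbers.
\item We prove \cite[Thm.~II.3]{lv} in full, under a weaker hypothesis and with bounds that are uniform over the uncertainty sets.
\item We prove \cite[Thm.~III.1]{lv} under the variance condition that it inherits from \cite[Thm.~II.3]{lv}, and with no such condition when the observation space is bounded above.
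\item We show that the printed statement of \cite[Thm.~III.1]{lv}, which omits that condition, is false when the observation space is unbounded above.
\item We recover the two theorems on the Mean-Change Test (MCT), \cite[Thms.~III.3 and III.6]{lv}, from non-asymptotic bounds.
\end{enumerate}

Section~\ref{sec:general} treats the general robust problem, and Section~\ref{sec:mean} treats a change in the mean. Section~\ref{sec:disc} compares the proof with earlier ones, and Section~\ref{sec:concl} concludes.

\section{Robust Change Detection Under Distributional Uncertainty}
\label{sec:general}

The observations $X_1,X_2,\dots$ are independent and take values in an interval $\mc X\subseteq\R$. All distributions on $\mc X$ are assumed to have Lebesgue densities. Given uncertainty sets $\mc P_0$ and $\mc P_1$, let $\bm{P_j}=\{P_{j,t}\}_{t\ge1}$ denote an arbitrary sequence in $\mc P_j$. Under $\Pb_\nu$, with expectation $\E_\nu$, we have $X_t\sim P_{0,t}$ for $t<\nu$ and $X_t\sim P_{1,t}$ for $t\ge\nu$. The value $\nu=\infty$ means that no change occurs. We write $\E^P$ for expectation when $X\sim P$, and put $\mc F_t:=\sigma(X_1,\dots,X_t)$ and $x\wedge y:=\min\{x,y\}$. Empty sums are zero.

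A test is a stopping time $\tau\in\{1,2,\dots,\infty\}$. Its Lorden delay and its robust delay are
\begin{align}
\WADD^{\bm{P_0},\bm{P_1}}(\tau)&:=\sup_{\nu\ge1}\esssup\E_\nu\left[(\tau-\nu+1)^+\mid\mc F_{\nu-1}\right],\\
J(\tau)&:=\sup_{\bm{P_0},\bm{P_1}}\WADD^{\bm{P_0},\bm{P_1}}(\tau).
\end{align}
For $0<\alpha<1$, the minimax robust problem is to find
\begin{equation}
\label{eq:problem}
J^*_\alpha:=\inf_{\tau\in\mc C_\alpha}J(\tau),\qquad
\mc C_\alpha:=\{\tau:\E_\infty[\tau]\ge1/\alpha\text{ for every }\bm{P_0}\}.
\end{equation}
For a measurable score $g:\mc X\to[-\infty,\infty)$ and a threshold $b>0$, the CuSum statistic and test are
\begin{equation}
\label{eq:cusum}
\Lambda^g(t):=\max_{1\le k\le t+1}\sum_{i=k}^t g(X_i),\qquad
\tau(g,b):=\inf\{t\ge1:\Lambda^g(t)\ge b\}.
\end{equation}

Fix $(\td P_0,\td P_1)\in\mc P_0\times\mc P_1$. Let $\ell$ be their log-likelihood ratio, so that $\td p_1=e^{\ell}\td p_0$, and let
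\begin{equation}
I:=D(\td P_1\|\td P_0)=\E^{\td P_1}[\ell(X)].
\end{equation}
As the formula $|\ln\alpha|/I$ presupposes, $0<I<\infty$.

\begin{definition}[see \cite{molloy}]
The pair $(\td P_0,\td P_1)$ is a \emph{weak stochastic (WS) bound} for $(\mc P_0,\mc P_1)$ if
\begin{equation}
\label{eq:ws}
\E^{P}\big[e^{\ell(X)}\big]\le1\ \text{ for all }P\in\mc P_0,
\qquad
\E^{P}[\ell(X)]\ge I\ \text{ for all }P\in\mc P_1.
\end{equation}
\end{definition}
In \cite{molloy,lv}, the last expectation is written as $D(P\|\td P_0)-D(P\|\td P_1)$.

The further hypothesis of \cite[Thm.~II.3]{lv} is that $\max_{t\le n}\Var^{P_{1,t}}(\ell(X))=o(n)$ for all sequences in $\mc P_1$. This is equivalent to
\begin{equation}
\label{eq:var}
V:=\sup_{P\in\mc P_1}\Var^P(\ell(X))<\infty,
\end{equation}
because if $V=\infty$ one can choose $P_{1,t}$ with variance at least $t$. We will need only the weaker condition
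\begin{equation}
\label{eq:tail}
\lim_{c\to\infty}m(c)=I,\qquad\text{where }m(c):=\inf_{P\in\mc P_1}\E^P[\ell(X)\wedge c].
\end{equation}

\subsection{Asymptotic Optimality for Non-stationary Observations}

Lemma~\ref{lem:delay} bounds the delay of a CuSum test, Lemma~\ref{lem:fa} bounds its false alarms, and Lemma~\ref{lem:conv} is the converse. All three are non-asymptotic. Theorem~\ref{thm:main}, which contains \cite[Thm.~II.3]{lv}, follows by comparing them.

\begin{lemma}
\label{lem:delay}
Let $b,c,m>0$. If $\E^P[g(X)\wedge c]\ge m$ for all $P\in\mc P_1$, then
\begin{equation}
J(\tau(g,b))\le\frac{b+c}{m}.
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:fa}
Let $b>0$. If $\E^P[e^{g(X)}]\le1$ for all $P\in\mc P_0$, then for every $\bm{P_0}$,
\begin{equation}
\E_\infty[\tau(g,b)]\ge e^b.
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:conv}
Let $P_{0,t}=\td P_0$ and $P_{1,t}=\td P_1$ for all $t$. If a test $\tau$ has finite Lorden delay $d$, then
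\begin{equation}
\label{eq:conv}
\E_\infty[\tau]\le d\,e^{Id+1}.
\end{equation}
\end{lemma}

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:ws}. Then \eqref{eq:var} implies \eqref{eq:tail}. Under \eqref{eq:tail}, the test $\tau_\alpha:=\tau(\ell,|\ln\alpha|)$ belongs to $\mc C_\alpha$, and as $\alpha\to0$,
\begin{equation}
\label{eq:main}
J(\tau_\alpha)=\frac{|\ln\alpha|}{I}(1+o(1)),\qquad
J^*_\alpha=\frac{|\ln\alpha|}{I}(1+o(1)).
\end{equation}
\end{theorem}

The appendix contains complete proofs of these four statements. The idea behind Lemma~\ref{lem:conv} is as follows. When there is no change, credit each time $\nu\le\tau$ with the amount $e^{-(\tau-\nu+1)/d}$. The credits form a geometric series, so their total is at most $d$. But the test would stop quickly after a change at $\nu$, and Jensen's inequality turns this into an expected credit of at least $e^{-Id-1}$ for each time that is reached. Hence at most $d\,e^{Id+1}$ times are reached on average.

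\section{Detection of a Change in the Mean}
\label{sec:mean}

Now let $\mc P_0=\{P_0\}$, where $P_0$ has mean $\mu_0$ and variance $\sigma_0^2$. Fix $\eta>\mu_0$ and put
\begin{equation}
\mc M_1:=\{P\text{ on }\mc X:\E^P[X]\ge\eta\},\qquad\Delta:=\frac{\eta-\mu_0}{2}.
\end{equation}

\subsection{Optimality of the Tilted CuSum Test}

Let $\kappa_0(\lambda):=\ln\E^{P_0}[e^{\lambda X}]$. As in \cite{lv}, let $\lambda^*$ be such that $\kappa_0(\lambda^*)<\infty$ and the density $\td p_1(x):=p_0(x)e^{\lambda^*x-\kappa_0(\lambda^*)}$ has mean $\eta$. With $\td P_0=P_0$, we have
\begin{equation}
\label{eq:tilt}
\ell(x)=\lambda^*x-\kappa_0(\lambda^*),\qquad I=\lambda^*\eta-\kappa_0(\lambda^*).
\end{equation}

\begin{theorem}
\label{thm:mean}
Let $\td P_1\in\mc P_1\subseteq\mc M_1$, and suppose that \eqref{eq:tail} holds. Then $\tau(\ell,|\ln\alpha|)$ belongs to $\mc C_\alpha$, and both its robust delay and $J^*_\alpha$ equal
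\begin{equation}
\label{eq:meanrate}
\frac{|\ln\alpha|}{\lambda^*\eta-\kappa_0(\lambda^*)}(1+o(1))\qquad\text{as }\alpha\to0.
\end{equation}
Condition \eqref{eq:tail} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\sup_{P\in\mc P_1}\Var^P(X)<\infty$;
\item[(b)] $\mc X$ is bounded above, in which case $\mc P_1$ may be all of $\mc M_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\td P_1\ne P_0$, we have $I>0$. Jensen's inequality gives $\kappa_0(\lambda^*)\ge\lambda^*\mu_0$, so $I\le\lambda^*(\eta-\mu_0)$ and hence $\lambda^*>0$. Therefore, for $P\in\mc M_1$,
\[
\E^P[\ell(X)]=\lambda^*\E^P[X]-\kappa_0(\lambda^*)\ge I.
\]
Also $\E^{P_0}[e^{\ell(X)}]=1$. Thus \eqref{eq:ws} holds, and Theorem~\ref{thm:main} applies. Case (a) is \eqref{eq:var}, because $\ell$ is affine. In case (b), $\ell\wedge c=\ell$ for large $c$, so $m(c)=I$.
\end{proof}

\subsection{Need for a Tail Condition}

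Theorem~III.1 of \cite{lv} is stated for $\mc P_1=\mc M_1$. It is derived there from \cite[Thm.~II.3]{lv} without a check of the variance hypothesis. Case (b) above shows that the statement is correct when $\mc X$ is bounded above. In every other case it fails, for the reason identified by Bahadur and Savage \cite{bs}: a small, distant mass can move the mean without being observed.

\begin{theorem}
\label{thm:imposs}
If $\mc X$ is unbounded above and $\mc P_1=\mc M_1$, then $1/\alpha\le J^*_\alpha\le\lceil1/\alpha\rceil$. In particular, $J^*_\alpha$ is not given by \eqref{eq:meanrate}.
\end{theorem}

\begin{proof}
The constant test $\tau=\lceil1/\alpha\rceil$ gives the upper bound. For $0<\epsilon<1$, let $Q_\epsilon$ be uniform on a unit interval of $\mc X$ to the right of $\mu_0+(\eta-\mu_0)/\epsilon$. Then $P_\epsilon:=(1-\epsilon)P_0+\epsilon Q_\epsilon$ belongs to $\mc M_1$, and its density is at least $(1-\epsilon)p_0$. Taking $P_{1,t}=P_\epsilon$ for all $t$, we obtain, for every test $\tau$ and every $n$,
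\[
J(\tau)\ge\E_1[\tau\wedge n]\ge(1-\epsilon)^n\,\E_\infty[\tau\wedge n].
\]
Let $\epsilon\to0$ and then $n\to\infty$. This gives $J(\tau)\ge\E_\infty[\tau]$, which is at least $1/\alpha$ for $\tau\in\mc C_\alpha$.
\end{proof}

\begin{remark}
Each $P_\epsilon$ has finite variance, so each constant sequence used in this proof satisfies the $o(n)$ condition of \cite{lv}. It is therefore not enough to restrict the supremum in $J$ to the sequences that satisfy that condition. The hypothesis of \cite[Thm.~II.3]{lv} must be read as applying to all sequences in $\mc P_1$, as in \eqref{eq:var}.
\end{remark}

\subsection{Performance of the MCT for Bounded Observations}

This subsection is not needed for the main result. Let $\mc X=[0,1]$, $\eta<1$ and $\mc P_1=\mc M_1$. The MCT of \cite{lv} is $\tau(z,b)$ with $z(x):=x-\mu_0-\Delta$. Define
\begin{equation}
M:=\frac{\max\{\mu_0,1-\mu_0\}}{3},\qquad
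R_0:=\frac{\sigma_0^2}{\sigma_0^2+M\Delta},\qquad
\theta:=\frac{2R_0^2\Delta}{\sigma_0^2}.
\end{equation}

\begin{theorem}
\label{thm:mct}
For every $b>0$,
\begin{equation}
\E_\infty[\tau(z,b)]\ge e^{\theta b},\qquad
\frac b\Delta\le J(\tau(z,b))\le\frac{b+1}{\Delta}.
\end{equation}
\end{theorem}

\begin{proof}
From $(\sigma_0^2+M\Delta)^2\ge\sigma_0^2(\sigma_0^2+2M\Delta)$ we get $\theta\sigma_0^2\le2\Delta(1-M\theta)$. In particular, $M\theta<1$. We now use Bernstein's estimate of the moment generating function. Since $|X-\mu_0|\le3M$, and $k!\ge2\cdot3^{k-2}$ for $k\ge2$,
\[
\E^{P_0}\big[e^{\theta(X-\mu_0)}\big]
\le1+\sum_{k\ge2}\frac{\theta^k\sigma_0^2(3M)^{k-2}}{k!}
\le1+\frac{\theta^2\sigma_0^2}{2(1-M\theta)}
\le1+\theta\Delta\le e^{\theta\Delta}.
\]
So Lemma~\ref{lem:fa} applies to $\tau(\theta z,\theta b)=\tau(z,b)$ and gives the first claim. Lemma~\ref{lem:delay} with $c=1$ and $m=\Delta$ gives the upper bound on $J$.

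For the lower bound, write $\tau=\tau(z,b)$, and let every $P_{1,t}$ be uniform on $[\eta-\delta,\eta+\delta]$, where $\delta:=\Delta\wedge(1-\eta)$. Under $\Pb_1$ the scores are non-negative with mean $\Delta$, so $\Lambda^z(t)=\sum_{i=1}^tz(X_i)$. Wald's identity \eqref{eq:wald} gives $\Delta\,\E_1[\tau\wedge n]\ge b\,\Pb_1\{\tau\le n\}$. The upper bound shows that $\tau<\infty$ almost surely, so letting $n\to\infty$ gives $\E_1[\tau]\ge b/\Delta$.
\end{proof}

\begin{remark}
The threshold used in \cite{lv} is the root $b'_\alpha\to\infty$ of $\sqrt{2\pi\sigma_0^2b/\Delta^3}\,e^{-\theta b}=\alpha$. Taking logarithms,
\[
\theta b'_\alpha=|\ln\alpha|+\tfrac12\ln\left(2\pi\sigma_0^2b'_\alpha/\Delta^3\right).
\]
Hence $\theta b'_\alpha=|\ln\alpha|(1+o(1))$, and $\theta b'_\alpha\ge|\ln\alpha|$ for small $\alpha$. By Theorem~\ref{thm:mct}, the test $\tau(z,b'_\alpha)$ belongs to $\mc C_\alpha$ for small $\alpha$, and its robust delay is $(1+o(1))|\ln\alpha|\sigma_0^2/(2\Delta^2R_0^2)$. These are Theorems~III.3 and III.6 of \cite{lv}. The explicit threshold $|\ln\alpha|/\theta$, suggested there as an approximation, meets the false alarm constraint for every $\alpha$.
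\end{remark}

\section{Comparison and Discussion}
\label{sec:disc}

The table lists the steps of the proof in \cite{lv}, including the one it imports, and what replaces each of them.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.14\textwidth}p{0.44\textwidth}p{0.32\textwidth}}
\hline
Step & In \cite{lv} & Here\\
\hline
Delay & Weak law of large numbers, blocks, and a geometric tail bound & Wald's identity for $g\wedge c$\\
False alarm & Successive zero-crossing times, a maximal inequality, and a count of excursions & Wald's identity for the Shiryaev--Roberts statistic\\
Converse & Optimality of CuSum for known distributions, cited from \cite{lai} & Jensen's inequality and a geometric series\\
WS bound for the mean & Gateaux derivative, Kuhn--Tucker theorem, and \cite[Prop.~1]{molloy} & $\ell$ is affine and increasing\\
\hline
\end{tabular}
\end{center}

The main saving is in the converse. The window arguments of \cite{lai,ram,bhatt} estimate the probability of stopping within a fixed number of steps. They must therefore show that the log-likelihood ratio concentrates over that window, and then remove the resulting slack by further limits. With the discount in place of a window, only the mean of the stopped log-likelihood ratio enters, and Wald's identity gives that mean exactly.

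The proof of Lemma~\ref{lem:conv} uses only the bounds $\E_\nu[\tau-\nu+1\mid\tau\ge\nu]\le d$. So, like the arguments of \cite{lai,ram}, it also applies to Pollak's conditional delay, which is at most Lorden's.

\section{Conclusion}
\label{sec:concl}

We derived the minimax theorem of Liang and Veeravalli, converse included, from three elementary non-asymptotic inequalities. The argument needs only that the truncated post-change drift approach $I$ uniformly over the uncertainty set. For a change in the mean, this holds if the variances are uniformly bounded or the observation space is bounded above. On a space that is unbounded above, with no restriction on the tails, no test improves by a full observation on stopping at a fixed time.

\appendix

All three lemmas use Wald's identity in the following form. If $T\le n$ is a stopping time and $\xi_\nu,\dots,\xi_n$ are integrable, then
\begin{equation}
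\label{eq:wald}
\E\left[\sum_{t=\nu}^T\xi_t\,\middle|\,\mc F_{\nu-1}\right]
=\E\left[\sum_{t=\nu}^T\E[\xi_t\mid\mc F_{t-1}]\,\middle|\,\mc F_{\nu-1}\right].
\end{equation}
To see this, write the left-hand sum as $\sum_{t=\nu}^n\xi_t\mathbf 1\{T\ge t\}$ and condition its $t$-th term on $\mc F_{t-1}$, which contains $\{T\ge t\}$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:delay}}]
Fix $\bm{P_0}$, $\bm{P_1}$ and $\nu$, and let $T:=\tau(g,b)\wedge n$. On $\{T\ge\nu\}$, the definition \eqref{eq:cusum} gives $\sum_{t=\nu}^{T-1}g(X_t)\le\Lambda^g(T-1)<b$. Hence $\sum_{t=\nu}^T(g(X_t)\wedge c)\le b+c$, and this also holds when $T<\nu$. For $t\ge\nu$, the variable $g(X_t)\wedge c$ is integrable, is independent of $\mc F_{t-1}$, and has mean at least $m$. By \eqref{eq:wald},
\[
m\,\E_\nu\left[(T-\nu+1)^+\mid\mc F_{\nu-1}\right]\le b+c.
\]
Let $n\to\infty$ and use monotone convergence.
\end{proof}

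\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fa}}]
Write $\tau=\tau(g,b)$. We may assume that $\E_\infty[\tau]<\infty$. Let $W_0:=0$ and
\[
W_t:=\sum_{k=1}^t\exp\left(\sum_{i=k}^tg(X_i)\right)=(1+W_{t-1})e^{g(X_t)}.
\]
By hypothesis, $\E_\infty[W_t\mid\mc F_{t-1}]\le1+W_{t-1}$, so each $W_t$ is integrable. Since $b>0$, the maximum defining $\Lambda^g(\tau)$ is attained by a non-empty sum, and thus $W_\tau\ge e^b$. Applying \eqref{eq:wald} with $\nu=1$ and $\xi_t=W_t-W_{t-1}$ gives
\[
e^b\,\Pb_\infty\{\tau\le n\}\le\E_\infty[W_{\tau\wedge n}]\le\E_\infty[\tau].
\]
Let $n\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:conv}}]
Note that $d\ge\E_1[\tau]\ge1$. Let $T:=\tau\wedge n$, and fix $\nu$ with $\Pb_\infty\{T\ge\nu\}>0$. The event $\{T\ge\nu\}$ lies in $\mc F_{\nu-1}$, so it has the same probability under $\Pb_\nu$ and $\Pb_\infty$. Put $N:=T-\nu+1$ and $S:=\sum_{t=\nu}^T\ell(X_t)$. By the definition of $d$ and by \eqref{eq:wald},
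\[
\E_\nu[N\mid T\ge\nu]\le d,\qquad
\E_\nu[S\mid T\ge\nu]=I\,\E_\nu[N\mid T\ge\nu]\le Id.
\]
On $\{T=t\}$ with $t\ge\nu$, the density of $(X_1,\dots,X_t)$ under $\Pb_\nu$ is $e^S$ times its density under $\Pb_\infty$. Therefore
\begin{equation}
\E_\infty\left[e^{-N/d}\,\middle|\,T\ge\nu\right]
\stackrel{(i)}{\ge}\E_\nu\left[e^{-S-N/d}\,\middle|\,T\ge\nu\right]
\stackrel{(ii)}{\ge}e^{-Id-1},
\end{equation}
where $(i)$ is the change of measure, which discards only the event $\{S=-\infty\}$, and $(ii)$ is Jensen's inequality. Multiply by $\Pb_\infty\{T\ge\nu\}$ and sum over $\nu$:
\begin{equation}
e^{-Id-1}\,\E_\infty[T]
\le\E_\infty\left[\sum_{\nu=1}^Te^{-(T-\nu+1)/d}\right]
\le\sum_{j\ge1}e^{-j/d}=\frac{1}{e^{1/d}-1}\le d.
\end{equation}
Let $n\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
First assume \eqref{eq:var}. For $P\in\mc P_1$, put $U:=\ell(X)-\E^P[\ell(X)]$, so that $\ell(X)\ge I+U$ by \eqref{eq:ws}. For $a>0$, the quantity $U-U^2/(4a)$ is at most $U$ and at most $a$. Hence
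\[
\ell(X)\wedge(I+a)\ge I+U-\frac{U^2}{4a}.
\]
Taking expectations gives $m(I+a)\ge I-V/(4a)$. Also $m(c)\le I$ for all $c$, because $\td P_1\in\mc P_1$. This proves \eqref{eq:tail}.

Now assume \eqref{eq:tail}, and write $b=|\ln\alpha|$. Lemma~\ref{lem:fa} shows that $\tau_\alpha\in\mc C_\alpha$, so $J^*_\alpha\le J(\tau_\alpha)$. Let $b\ge I$, take any $\tau\in\mc C_\alpha$, and let $d\le J(\tau)$ be its Lorden delay under $(\td P_0,\td P_1)$. Either $d\ge b/I$, or Lemma~\ref{lem:conv} gives $b\le Id+1+\ln(b/I)$. In both cases $Id\ge b-1-\ln(b/I)$. Together with Lemma~\ref{lem:delay}, this shows that for every $c>0$ with $m(c)>0$,
\begin{equation}
\frac{b-1-\ln(b/I)}{I}\le J^*_\alpha\le J(\tau_\alpha)\le\frac{b+c}{m(c)}.
\end{equation}
Divide by $b$, let $b\to\infty$, and then let $c\to\infty$ to obtain \eqref{eq:main}.
\end{proof}

\end{document}
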